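# Factorial and Linear Lower Bounds for the Hybrid Gradient Method on Strictly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The hybrid gradient method of Oviedo, Dalmau and Herrera minimizes a strictly convex quadratic and depends on a weight $\theta\in(0,1]$. For $\theta=1$ it terminates in at most as many iterations as the Hessian has distinct eigenvalues. We study how fast it can be for $\theta<1$ on the most favourable spectra, in the worst case over starting points. For every Hessian that is not a multiple of the identity, reducing the gradient norm by a factor $\varepsilon$ requires at least $(\frac43-o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ iterations. The constant $4/3$ is exact when there are two distinct eigenvalues and the condition number $\kappa$ is at most $3$. If $\theta$ and the smallest eigenvalue are fixed and $\kappa$ is large enough, every Hessian has a starting point that requires $\Omega(\ln\kappa\,\ln(1/\varepsilon))$ iterations. This order is exact for two distinct eigenvalues under the eigenvalue assumption of the original convergence theorem.

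**KEYWORDS**

Gradient methods, convex quadratic optimization, lower bounds and superlinear convergence.

## 1. Introduction

Our purpose is to find the limits on the speed of the hybrid gradient method (HGM) of [1] for the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and $\kappa=\lambda_1/\lambda_n>1$. An iteration takes the gradient step that minimizes $(1-\theta)f+\theta\|\nabla f\|^2$. It then combines the result with the penultimate iterate by the hybrid procedure of [2]. Put $\nu=(1-\theta)/(2\theta)$. Theorem 4.3 of [1] gives Q-linear convergence when $\lambda_n\ge\nu$, and the experiments there show performance comparable to that of the conjugate gradient method (CG).

Much more is known for $\theta=1$, which is the delayed weighted gradient method [3]. Andreani and Raydan [4] proved that it terminates within $d$ iterations when $A$ has $d$ distinct eigenvalues. Finite termination also holds for the related weighted family of [5], which joins that method to CG. One may therefore hope that a favourable spectrum greatly improves the rate of HGM for $\theta<1$ as well. We know of no published lower bound or superlinear result for this range.

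The closest results concern other methods. Crowder and Wolfe [6] showed that CG with a nonstandard first direction may converge only linearly, and Powell [7] proved that it either terminates or converges only linearly. In two dimensions the Barzilai–Borwein method is R-superlinear apart from exceptional starting points [8, 9], and its worst-case factor is $(\kappa-1)/(\kappa+1)$ [10]. Li and Wang [11] classify the runs of cyclic steepest descent for two distinct eigenvalues. Like these two-eigenvalue analyses, we follow the direction of the gradient, an idea that goes back to Akaike [12].

In this paper we fix $\theta\in(0,1)$ and use the standard initialization of HGM. Let $N(\varepsilon)$ be the supremum, over starting points, of the number of iterations needed to reach $\|\nabla f(x_k)\|\le\varepsilon\|\nabla f(x_0)\|$. We first prove that, for every $A$ as above,

$$N(\varepsilon)\ge\Big(\frac43-o(1)\Big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0). \tag{2}$$

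Equality holds if $A$ has two distinct eigenvalues and $\kappa\le3$. In that case every run whose initial gradient is not an eigenvector is both infinite and R-superlinear, in contrast with Powell's alternative.

Next, if $\kappa$ exceeds a threshold depending only on $\nu/\lambda_n$, we construct a single starting point showing that

$$N(\varepsilon)\ge c\,\ln\kappa\,\ln(1/\varepsilon), \tag{3}$$

where $c>0$ also depends only on $\nu/\lambda_n$. This holds whatever the interior eigenvalues are. We prove an upper bound of the same order for two distinct eigenvalues and $\lambda_n\ge\nu$.

Section 2 recalls the method and Section 3 reduces it to a scalar recurrence. Section 4 treats (2). Sections 5 and 6 prove (3) and the matching upper bound, and Section 7 gives our conclusions.

## 2. The hybrid gradient method

We write $g_k=\nabla f(x_k)$, use the Euclidean norm and work in exact arithmetic.

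**Algorithm 1** Hybrid Gradient Method [1]

**Require:** $A$, $b$, $x_0$, $\theta$, with $x_{-1}=x_0$ and $g_{-1}=g_0$.

For $k=0,1,\dots$, while $g_k\neq0$:

1. $\alpha_k=g_k^\top(A+\nu I)g_k\,/\,g_k^\top A(A+\nu I)g_k$.
2. $\dot x_k=x_k-\alpha_kg_k$ and $r_k=g_k-\alpha_kAg_k$.
3. Choose $\omega_k\in\mathbb R$ to minimize $\|g_{k-1}+\omega(r_k-g_{k-1})\|$.
4. $x_{k+1}=x_{k-1}+\omega_k(\dot x_k-x_{k-1})$.

After termination we set $g_k=0$. Since $g_{k+1}$ is the point of least norm in the affine hull of $g_{k-1}$ and $r_k$,

$$g_{k+1}^\top g_{k-1}=g_{k+1}^\top r_k=\|g_{k+1}\|^2,\qquad \|g_{k+1}\|\le\|r_k\|. \tag{4}$$

If $g_k$ is an eigenvector, then $r_k=g_{k+1}=0$.

The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Each section says what its constants depend on.

## 3. The method on an invariant plane

Let $g_0$ lie in the plane spanned by unit eigenvectors for $\lambda_n$ and $\lambda_1$, taken in this order as a basis. All later gradients lie in this plane. If $A$ has two distinct eigenvalues, every $g_0$ lies in such a plane. Put

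$$s=\frac\nu{\lambda_n},\qquad h=\frac1\kappa,\qquad \gamma=\frac{\kappa+s}{1+s}\in(1,\kappa),\qquad \beta=\gamma h\in\Big(\frac1{1+s},1\Big).$$

We assume that both coordinates of $g_0$ are nonzero. An index $k\ge1$ is *regular* if both coordinates of $g_{k-1}$ and of $g_k$ are nonzero. All earlier indices are then regular too. Write $g_k=X_k(1,y_k)$ and

$$\eta_k=\sqrt\gamma\,y_k,\qquad t_k=\frac{y_k}{y_{k-1}},\qquad p_k=\eta_{k-1}\eta_k,\qquad \rho_k=\frac{\|g_k\|}{\|g_{k-1}\|}.$$

When the index $k$ is understood we omit it, and a prime advances it by one. We also abbreviate $(x,y,z)=(y_{k-1},y_k,y_{k+1})$ and $(\xi,\eta)=(\eta_{k-1},\eta_k)$. Define

$$P(y)=1+\kappa\gamma y^2,\qquad H=\frac{(\kappa-1)^2y(\gamma x-y)}{P(x)P(y)(1+y^2)},\qquad G=pH,\qquad S=\sqrt{(1+x^2)(1+y^2)}.$$

**Lemma 3.1.** *The index $1$ is regular, with $y_0y_1=-h$ and $p_1=-\beta$. At a regular index $k$,*

$$\rho_k=\frac{(\kappa-1)|x|\,|\gamma x-y|}{P(x)S}=\frac{(1-h)\,|1-t/\gamma|}{(1+h/\xi^2)S}. \tag{5}$$

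*If $p\ne-1$, $H\neq-1$ and $G\ne1$, then $k+1$ is regular. Whenever $k+1$ is regular,*

$$(1+H)\,xz=G-1. \tag{6}$$

**Proof.** The vector $g_1$ is nonzero and orthogonal to $Ag_0$, which gives the first claim. Step 1 gives $\lambda_n\alpha_k=(1+\gamma y_k^2)/P(y_k)$, so

$$r_k=X_k\frac{(\kappa-1)y_k}{P(y_k)}\,(\gamma y_k,-1). \tag{7}$$

The identity $\|g_k\|^2=g_k^\top r_{k-1}$ now reads

$$X_k(1+y^2)=X_{k-1}(\kappa-1)x(\gamma x-y)/P(x).$$

This proves (5) and $H\ne0$. It also turns (7) into $r_k=X_{k-1}(G,-xH)$. Hence

$$\det(g_{k-1},r_k)=-X_{k-1}^2xH(1+p),\qquad g_{k-1}-r_k=X_{k-1}\big(1-G,\ x(1+H)\big).$$

Thus $g_{k+1}\ne0$ if $p\ne-1$. The remaining claims follow because $g_{k+1}\perp g_{k-1}-r_k$. □

For large $\kappa$ we need another form of (6). Put

$$B=2+\xi^{-2}+\eta^{-2},\qquad K=\frac{(1+h/\xi^2)(1+h/\eta^2)}{(1-h)^2},$$

$$U=\gamma(K-1)+K\eta^2+t,\qquad W=K\eta^2(1+y^2)+t-t^2/\gamma.$$

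Since $G=(1-t/\gamma)/(K(1+y^2))$, we have

$$1-G=\frac U{\gamma K(1+y^2)},\qquad 1+H=\frac W{K\eta^2(1+y^2)}.$$

Therefore (6) becomes

$$Wt'=-Ut. \tag{8}$$

**Lemma 3.2.** *Let $\kappa\ge2$ and let $k$ be regular. The following hold with absolute constants.*

*(a) $\gamma(K-1)\ge\beta B$. If $\xi^2,\eta^2\ge h$, then $\gamma(K-1)=\beta B(1+O(hB))\le CB$.*

*(b) If $|t|\le\gamma$ and $\xi^{-2}+\eta^{-2}$ is small enough, then $k+1$ is regular and*

$$-\frac{t'}t=\frac{1+O(\xi^{-2}+\eta^{-2})}{1+y^2}.$$

**Proof.** Expanding the product gives $K-1\ge hB$. When $\xi^2,\eta^2\ge h$, we have $hB\le3$ and $K-1=hB+O(h^2B^2)$. This proves (a). For (b), use $t=\eta^2/p$ to write

$$U=K\eta^2\Big(1+\frac1{Kp}+\frac{\gamma(K-1)}{K\eta^2}\Big),\qquad W=K\eta^2(1+y^2)\Big(1+\frac{1-t/\gamma}{Kp(1+y^2)}\Big).$$

Then apply (a), $K\ge1$ and $2/|p|\le\xi^{-2}+\eta^{-2}$. □

## 4. The factorial rate

In this section the constants depend only on $\kappa$ and $\gamma$ unless we say otherwise. Set

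$$\tau_j=\begin{cases}|y_j|,&j\equiv0,1\pmod4,\\ 1/|y_j|,&j\equiv2,3\pmod4,\end{cases}\qquad \sigma_j=\frac{\tau_j}{1+\tau_j^2}=\frac{|y_j|}{1+y_j^2}.$$

At the index $j$ write $(u,v)=(\tau_{j-1},\tau_j)$ and

$$R=\sqrt{(1+u^2)(1+v^2)},\qquad \pi_j=uv,\qquad e_j=\sigma_{j-1}+\sigma_j=\frac{(u+v)(1+uv)}{R^2}.$$

The next lemma shows that the even and odd subsequences of $\{\tau_j\}$ decrease as long as $|H|$ and $|G|$ stay away from $1$.

**Lemma 4.1.** *Suppose that $|H|,|G|\le19/20$ at every regular index $j\le k$. Then $k+1$ is regular, and for $1\le j\le k$ we have $\pi_j\le h$ and*

$$\ln\frac{\tau_{j-1}}{\tau_{j+1}}\asymp\sigma_je_j,\qquad \rho_j\asymp\begin{cases}\sigma_{j-1}(u+v)/R,&j\text{ odd},\\ \sigma_{j-1}/R,&j\text{ even}.\end{cases} \tag{9}$$

**Proof.** By reflection we may assume $y_0<0$. We use induction, starting from $\pi_1=h$. By (6),

$$-xz=\frac{1-G}{1+H}=1-\frac{(1+p)H}{1+H}\in\Big[\frac1{39},39\Big]. \tag{10}$$

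Slopes two indices apart therefore have opposite signs. As $uv\le h<1/\gamma$, direct substitution gives the following table.

| $j\bmod4$ | $(x,y)$ | $R\lvert\gamma x-y\rvert/S$ | $R\lvert1+p\rvert/S$ | sign of $(1+p)H$ |
|---|---|---|---|---|
| 1 | $(-u,v)$ | $\gamma u+v$ | $1-\gamma uv$ | $-$ |
| 2 | $(u,1/v)$ | $1-\gamma uv$ | $\gamma u+v$ | $-$ |
| 3 | $(1/u,-1/v)$ | $u+\gamma v$ | $\gamma-uv$ | $+$ |
| 0 | $(-1/u,-v)$ | $\gamma-uv$ | $u+\gamma v$ | $+$ |

Here $1-\gamma uv\ge1-\beta>0$, which is where $\theta<1$ is used. In particular $p\neq-1$, so $j+1$ is regular.

In the first two rows $\tau_{j-1}/\tau_{j+1}=|xz|>1$. In the last two, $\tau_{j-1}/\tau_{j+1}=1/|xz|>1$. Hence $\pi_{j+1}<\pi_j$. Since $P(y)\asymp1+y^2$, equation (10) and the table give

$$\big|\ln|xz|\big|\asymp|(1+p)H|\asymp\sigma_j\frac{|\gamma x-y|\,|1+p|}{S^2}\asymp\sigma_je_j.$$

The estimate for $\rho_j$ follows from (5) and the table. □

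**Theorem 4.2.** *Let $\theta\in(0,1)$ and $\kappa>1$. There is $c\in(0,1)$, depending only on $\kappa$ and $s$, such that for each $k\ge1$ some starting point satisfies*

$$\|g_j\|\ge(ck^{-3/4})^j\|g_0\|>0\qquad(0\le j\le k).$$

*Consequently (2) holds.*

**Proof.** At every regular index we have $|\gamma x-y|\le CS$ and $1+|p|\le CS$. Hence $|H|+|G|\le C\sigma_j$.

Start with $\tau_0=\delta$ small, so that $\tau_1=h/\delta$. Suppose that $\tau_i/\tau_{i\bmod2}\in[1/2,1]$ for all $i\le j$. Then $\sigma_i\asymp\delta$ for these $i$, and Lemma 4.1 applies up to $j$. It gives

$$0<\ln(\tau_{i-1}/\tau_{i+1})\le C_1\delta^2\qquad(1\le i\le j).$$

The supposition therefore extends to $j+1$ provided $C_1j\delta^2\le\ln2$. With $\delta=c_1k^{-1/2}$ and $c_1$ small, it holds up to $k$.

For $j\le k$ we then have $R\asymp u+v\asymp1/\delta$. By (9), $\rho_j\asymp\delta$ for odd $j$ and $\rho_j\asymp\delta^2$ for even $j$. Multiplying these estimates proves the bound. Finally, $N(\varepsilon)>k$ whenever $\frac34k\ln k+k\ln(1/c)<\ln(1/\varepsilon)$, which gives (2). □

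We now show that the exponent $3/4$ is exact for well-conditioned matrices with two eigenvalues, and that a single run attains it.

**Theorem 4.3.** *Let $\theta\in(0,1)$, and let $A$ have two distinct eigenvalues with $\kappa\le3$. There is $C=C(\kappa,s)$ such that every run satisfies*

$$\|g_k\|\le(Ck^{-3/4})^k\|g_0\|\qquad(k\ge1). \tag{11}$$

*Thus equality holds in (2). If $g_0\ne0$ is not an eigenvector, the run is infinite, and for large $k$ either*

$$\text{(i)}\quad\ln(1/\|g_k\|)\asymp k^2\qquad\text{or}\qquad\text{(ii)}\quad\|g_k\|^{1/k}\asymp k^{-3/4},$$

*with constants that may depend on $g_0$. Both cases occur for every such $A$ and $\theta$.*

**Proof.** We may assume that $g_0$ is not an eigenvector. Let $Q=P(x)P(y)(1+y^2)$. Expanding $Q$ and using $\gamma\ge1$, $\kappa\le3$ and the arithmetic–geometric mean inequality, we obtain

$$Q\ge\kappa y^2+(\tfrac12+\kappa y^4)+(\tfrac12+\kappa^2\gamma^2x^2y^2)\ge\sqrt2\,\kappa\,(y^2+\gamma|xy|),$$

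$$Q\ge\kappa^2\gamma^2x^2y^2+y^2+\kappa^2\gamma^2x^2y^4\ge\kappa^2\gamma^2x^2y^2+2\kappa\gamma|xy^3|.$$

Since $(\kappa-1)^2\le\min(4\kappa/3,\,4\kappa^2/9)$, these give $|H|\le4/(3\sqrt2)<19/20$ and $|G|\le2/3$. Lemma 4.1 thus applies at all indices, and the run is infinite.

By (9), $\tau_{j+1}\asymp\tau_{j-1}$. Writing $d_j=\rho_j\rho_{j+1}$, we deduce

$$\ln\frac{\pi_j}{\pi_{j+2}}\asymp e_j^2,\qquad d_j\asymp\sigma_{j-1}\sigma_je_j=\frac{\pi_je_j}{R^2},\qquad d_{j+1}\asymp d_j. \tag{12}$$

*The uniform bound.* Fix $\delta>0$ and consider an index with $d_j\ge\delta^3$.

- If $u+v\ge1$, then $e_j\asymp1/R$ and $d_j\asymp\pi_je_j^3$.
- If $u+v<1$, then $d_j\asymp\pi_je_j$ and $e_j^2\asymp(u+v)^2\ge\pi_j$.

In both cases $e_j^{-2}\le C\psi(\pi_j)$, where

$$\psi(\pi)=\delta^{-2}\pi^{2/3}+\min(\pi^{-1},\,\delta^{-6}\pi^2).$$

By (12) and $e_j\le1$, the sum of $e_j^2$ over the odd $j$ with $2^{-i-1}<\pi_j\le2^{-i}$ is at most $C$. Hence

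$$\#\{j\text{ odd}:d_j\ge\delta^3\}\le C\sum_{i\ge0}\psi(2^{-i})\le C\delta^{-2}.$$

The $i$-th largest of $d_1,d_3,\dots,d_{2m-1}$ is therefore at most $(C/i)^{3/2}$. It follows that $\|g_{2m}\|\le C^m(m!)^{-3/2}\|g_0\|$. Together with $\rho_j\le C$, this proves (11).

*The two cases.* Let $\phi_j=\arctan\tau_j$, and let $\phi^e$ and $\phi^o$ be the limits of the decreasing sequences $\phi_{2m}$ and $\phi_{2m+1}$. By (9) and (12),

$$\phi_{j-1}-\phi_{j+1}\asymp\sigma_{j-1}\ln(\tau_{j-1}/\tau_{j+1})\asymp d_j\asymp d_{j+1}.$$

Summation gives a constant $C_2$, independent of the run, with

$$C_2^{-1}(\phi_{2m+1}-\phi^o)\le\phi_{2m}-\phi^e\le C_2(\phi_{2m+1}-\phi^o). \tag{13}$$

If one of the limits is positive, then $e_j$ has a positive limit. By (12), $\ln(1/\pi_j)\asymp j$ and $d_j\asymp\pi_j$, with constants depending on the run. This is case (i), and the other limit is zero.

If both limits vanish, then (13) gives $u\asymp v$ and $e_j^2\asymp\pi_j$ for large odd $j$. By (12), $\pi_{j+2}^{-1}-\pi_j^{-1}\asymp1$. Hence $\tau_j\asymp j^{-1/2}$. By (9), $\rho_j\asymp j^{-1}$ for odd $j$ and $\rho_j\asymp j^{-1/2}$ for even $j$. This is case (ii).

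*Existence.* By (13) and the discussion of case (i), $\phi^e>0$ if and only if $\phi_{2m}>C_2\phi_{2m+1}$ for some $m$. Each $\phi_j$ is continuous in $\tau_0\in(0,\infty)$. So the set where $\phi^e>0$ is open, and it contains all large $\tau_0$. Likewise, the set where $\phi^o>0$ is open and contains all small $\tau_0$. These sets are disjoint, so they cannot cover $(0,\infty)$. Any remaining point gives case (ii). □

## 5. A linear lower bound for ill-conditioned problems

For large $\kappa$, the slope can climb geometrically from order $\kappa^{-1/2}$ to order $1$ and then fall back. Such an excursion takes order $\ln\kappa$ iterations and reduces $\|g_k\|$ by a bounded factor. We construct a run made of infinitely many excursions.

Fix $s>0$. We choose a large number $T$ depending only on $s$, and then take $\kappa$ large in terms of $s$ and $T$. The constants $c,C$ may depend on $s$ and $T$. Constants in $O(\cdot)$ depend on $s$ only. Call a regular index *ascending* if

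$$T\le|t|\le2T\qquad\text{and}\qquad T^{1/4}\le|\xi|\le T.$$

The first lemma uses the classical invariant of the recurrence $w_{j+1}w_{j-1}=1+w_j^2$. This invariant and the function $E$ of Section 6 are biquadratic invariants of the type studied in [13].

**Lemma 5.1.** *Let $k$ be ascending and put $a=|t_k|$. There is a first index $m>k$ with $|\eta_m|<T^{1/4}$, and Lemma 3.2(b) applies at $k,\dots,m-1$. Moreover, there is $i\in[k,m)$ such that:*

*(a) $0.9a\le|\eta_j/\eta_{j+1}|\le1.1a$ for $i<j<m$;*

*(b) both $i-k$ and $m-i$ lie between $\dfrac{\ln\kappa}{2\ln(1.1a)}-C$ and $\dfrac{\ln\kappa}{2\ln(0.9a)}+C$;*

*(c) $|t_j|\le3T$ and $\|g_j\|\ge c\|g_k\|$ for $k\le j\le m$.*

**Proof.** Put

$$w_j=\frac1{|y_j|},\qquad I_j=\frac{1+w_{j-1}^2+w_j^2}{w_{j-1}w_j},\qquad L_j=\frac{w_{j-1}+w_{j+1}}{w_j}.$$

Then $I_j\ge\max(|t_j|,2/w_j)$, and $I_k=a+O(1)$ for large $\kappa$. Where Lemma 3.2(b) applies, it says that

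$$w_{j-1}w_{j+1}=(1+w_j^2)(1+\epsilon_j),\qquad\epsilon_j=O(\eta_{j-1}^{-2}+\eta_j^{-2}).$$

Therefore

$$w_jI_j=w_{j-1}+\frac{w_{j+1}}{1+\epsilon_j},\qquad w_jI_{j+1}=w_{j+1}+\frac{w_{j-1}}{1+\epsilon_j},$$

so both $I_j$ and $I_{j+1}$ equal $L_j(1+O(|\epsilon_j|))$.

Suppose that $|\eta_j|\ge T^{1/4}$ for $k-1\le j\le l$, and that $I_k,\dots,I_l$ and $L_k,\dots,L_{l-1}$ lie in $[0.95a,1.05a]$. Then $|t_j|\le3T\le\gamma$, so Lemma 3.2(b) applies at $k,\dots,l$. Summing $4w_j\le w_{j-1}+w_{j+1}$ over $k\le j<l$ gives

$$\sum_{j=k-1}^lw_j\le\tfrac32(w_{k-1}+w_l)\le3\sqrt\gamma\,T^{-1/4}.$$

Since $\eta_j^{-2}=w_j^2/\gamma$, it follows that $\sum_{j=k}^l|\epsilon_j|=O(T^{-1/2})$. Thus $L_l$ and $I_{l+1}$ equal $a(1+O(T^{-1/2}))$ and lie in the same interval. By induction these bounds persist until $|\eta_j|$ drops below $T^{1/4}$. In particular, $w_j\ge1/a$.

While $w_{j+1}\le w_j$, we have $w_{j-1}/w_j\in[L_j-1,L_j]\subset[0.9a,1.1a]$. This cannot continue forever, so there is a first $i\ge k$ with $w_{i+1}>w_i$. For $j>i$ the same argument gives $w_{j+1}/w_j\in[0.9a,1.1a]$. Hence $m$ is finite and (a) holds.

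At the minimum we have $1\le w_{i\pm1}/w_i\le L_i$, and

$$L_iw_i^2\le w_i^2+w_{i-1}w_{i+1}\le3w_i^2+2.$$

So $1/a\le w_i\le1$. As $w_{k-1}\asymp w_m\asymp\sqrt\kappa$, the ratio bounds give (b) and $\sum_{j=k}^my_j^2\le C$. Finally, (5) gives $\ln\rho_j\ge-Ch-(y_{j-1}^2+y_j^2)/2$ for $k<j\le m$. Summing over at most $C\ln\kappa$ indices proves (c). □

A compact interval $J$ of initial slopes is *good at time $k$* if:

- $k$ is ascending for every $y_0\in J$;
- $y_1,\dots,y_k$ are continuous on $J$;
- $|t_k|$ takes both values $T$ and $2T$ on $J$.

We shall use repeatedly the following elementary fact. If the image of a compact interval under a continuous real function contains a compact interval, then some compact subinterval is mapped exactly onto it.

**Lemma 5.2.** *Some interval is good at time $2$, with $\rho_1,\rho_2\ge1-Ch$ on it. Every interval that is good at time $k$ contains one that is good at a time $k^+\ge k+c\ln\kappa$, on which $\|g_j\|\ge c\|g_k\|$ for $k\le j\le k^+$.*

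**Proof.** Let $\beta_0=1/(1+s)$. As $\kappa\to\infty$, Lemma 3.2(a) shows that the map (8) tends to

$$-t'=t+\frac{\beta_0(2+\xi^{-2}+\eta^{-2})}{1+p}. \tag{14}$$

The convergence is uniform on compact sets of pairs $(\xi,\eta)$ with $p\ne0,-1$. On each such set, (5) gives $|\rho-1|\le Ch$. Every set used below is compact once $T$ is fixed.

*The first interval.* At time $1$ we have $p=-\beta$ and $t=-\Lambda$, where $\Lambda=h/y_0^2$. Thus $\xi^2=\beta/\Lambda$ and $\eta^2=\beta\Lambda$. Let $\Lambda$ range over $[sT/2,3sT]$. In the limit, (14) gives $|t_2|=\Lambda/s+O(1)$. For large $T$ and then large $\kappa$, the values of $|t_2|$ therefore cover $[T,2T]$, while $T^{1/4}\le|\eta_1|\le T$. Some subinterval is good at time $2$.

*The descent.* Let $J$ be good at time $k$. Let $l$ be the least value on $J$ of the index $m$ in Lemma 5.1. Part (b) of that lemma gives

$$\frac{\ln\kappa}{\ln(2.2T)}-C\le l-k\le\frac{\ln\kappa}{\ln(1.8T)}+C.$$

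Since $(0.9T)^2>2.2T$, we have $i<l$ throughout $J$ for large $\kappa$.

The function $|\eta_l|$ is continuous on $J$ and is below $T^{1/4}$ somewhere. At a point where $a=T$, we have $m-k\ge\ln\kappa/\ln(1.1T)-C$. There $m\ge l+2$, and so $|\eta_l|\ge0.9T^{5/4}>T$.

Restrict $J$ to a subinterval that $|\eta_l|$ maps onto $[T^{1/4},T]$. On this subinterval $m>l$, and

$$\Lambda:=|\eta_l/\eta_{l+1}|\in[0.9T,2.2T].$$

The function $p_{l+1}$ is continuous and has constant sign. Its modulus $\eta_l^2/\Lambda$ covers $[2T^{-1/2},T/3]$.

*The turn.* Consider

$$\Gamma(p)=\frac{\beta_0(p^2+p+\beta_0)}{|p|(1+p)(1+p-\beta_0)}.$$

On each of $(0,\infty)$ and $(-\infty,-1)$ this function is positive and continuous. It tends to $\infty$ at the finite end and to $0$ at the other. In each half-line fix a compact interval, independent of $T$, on which $\Gamma$ takes the values $1/3$ and $3$. For large $T$ we may restrict $J$ again so that $p=p_{l+1}$ ranges exactly over one of these two intervals.

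At the index $l+1$ we now have $\xi^2=|p|\Lambda$ and $\eta^2=|p|/\Lambda$. One step of (14) gives

$$t'=-\frac{\beta_0\eta^{-2}}{1+p}\big(1+O(T^{-1})\big),\qquad p'=\eta^2t'=-\frac{\beta_0}{1+p}+O(T^{-1}).$$

So $1+p'$ stays away from zero. Also $(\eta')^2/T=p't'/T$ lies between positive constants independent of $T$. A second step gives

$$|t''|=\beta_0\eta^{-2}\left|\frac{1+p}{1+p-\beta_0}-\frac1{1+p}+O(T^{-1})\right|=\Lambda\big(\Gamma(p)+O(T^{-1})\big).$$

Note that $2.2/3<1$ and $0.9\cdot3>2$. For large $T$ and then large $\kappa$, the true map therefore makes $l+3$ regular, with $T^{1/4}\le|\eta_{l+2}|\le T$ and with $|t_{l+3}|$ covering $[T,2T]$. A last restriction yields an interval that is good at time $k^+=l+3$. The norm estimate follows from Lemma 5.1(c) and $\rho_{l+2},\rho_{l+3}\ge1-Ch$. □

**Theorem 5.3.** *For every $s>0$ there are $\kappa_0$ and $C$, depending only on $s$, with the following property. If $\theta\in(0,1)$, $\nu/\lambda_n=s$ and $\kappa\ge\kappa_0$, then some starting point satisfies*

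$$\|g_k\|\ge\exp\Big(-\frac{Ck}{\ln\kappa}\Big)\|g_0\|>0\qquad\text{for all }k\ge0.$$

*Consequently (3) holds for all $\varepsilon\in(0,1)$.*

**Proof.** Lemma 5.2 produces nested nonempty compact intervals. Take $y_0$ in their intersection. The run splits into blocks of length at least $c\ln\kappa$, and within each block the norm falls by at most a fixed factor. Hence $\|g_k\|\ge c\,e^{-Ck/\ln\kappa}\|g_0\|$.

It remains to remove the factor $c$. We have $|y_1|\le C\kappa^{-1/2}$, and $|t_j|\le3T$ during the first excursion. So there is $c_1>0$ such that $|y_j|\le\kappa^{-1/4}$ for $j\le c_1\ln\kappa$. For these $j$, (5) gives $\rho_j\ge1-C\kappa^{-1/2}\ge e^{-1/\ln\kappa}$. For $k\ge c_1\ln\kappa$, the factor $c$ is absorbed by increasing $C$. □

## 6. A matching upper bound

We now assume that $A$ has two distinct eigenvalues and that $\lambda_n\ge\nu$, so that $1/2<\beta<1$. All constants in this section are absolute. At a regular index put

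$$\ell=\ln|t|,\qquad q=\frac1{|p|},\qquad\mu=|xy|,\qquad E=2\cosh\ell-2+2\beta q+\mu.$$

Note that $h\le q\mu=1/\gamma\le2h$ and $q/q'=\mu'/\mu=e^{\ell+\ell'}$.

The first lemma shows that $\ell$ is nearly increasing while the slope is small.

**Lemma 6.1.** *If $k$ and $k+1$ are regular, then*

$$U\ge\tfrac16(K\eta^2+\xi^{-2}),\qquad\ell'-\ell\ge\frac{2+\eta^{-2}}{2U}-6y^2. \tag{15}$$

**Proof.** Lemma 3.2(a) gives $\gamma(K-1)\ge B/2$, and its proof of this inequality is valid for all $\kappa>1$. The first claim follows from

$$\tfrac12\xi^{-2}+\eta/\xi+\eta^2\ge\tfrac16(\xi^{-2}+\eta^2).$$

Put $M=K\eta^2+t$. Then $U-M\ge B/2$ and

$$U+M\ge\tfrac12(2+\eta^{-2})+\tfrac12(\xi^{-1}+2\eta)^2.$$

Thus $|M|\le U-\frac12(2+\eta^{-2})$. Also $|W-M|=y^2|K\eta^2-\xi^{-2}|\le6y^2U$. By (8), $\ell'-\ell=-\ln(|W|/U)\ge1-|W|/U$, and the second claim follows. □

A small value of $E$ would allow a very long excursion. We show that the standard initialization never reaches one.

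**Lemma 6.2.** *There are absolute constants $E_*\in(0,1)$ and $\kappa_1\ge 3$ such that, if $\kappa\ge\kappa_1$, then $E_k\ge E_*$ at every regular index of every run.*

**Proof.** *One step forward.* Suppose that $E$ is small. Then $\ell^2,q,\mu\le E$ and $h\le qE$, while $\xi^2\asymp\eta^2\asymp1/q$. By Lemma 3.2 the next index is regular, $pp'<0$, and

$$U=\eta^2+t+\beta B+O(h\eta^2),\qquad W=(\eta^2+t)(1+y^2)+O(h\eta^2).$$

Hence

$$e^{\ell'-\ell}=\frac{\eta^2+2\beta+\chi}{\eta^2(1+y^2)}\,(1+O(h)),\qquad\chi=\beta\,\frac{(\xi^{-1}-\eta^{-1})^2}{1+1/p}. \tag{16}$$

Here $\chi=4\beta q(1+O(E))$ if $p<0$, and $\chi=O(qE)$ if $p>0$. Taking logarithms gives

$$\ell'-\ell=2\beta q\,(1+O(\sqrt E))-\mu\,(1+O(\sqrt E)). \tag{17}$$

In particular, $E'=E(1+O(\sqrt E))$.

For a finer estimate let $(X,Y,Z)=\sqrt\gamma\,(|x|,|y|,|z|)$. Then

$$E+2=\frac{X^2(1+y^2)+Y^2+2\beta}{XY},$$

and $E'+2$ is the same expression with $Z$ in place of $X$. Subtracting, and using (16) with $XZ=Y^2e^{\ell'-\ell}$, we obtain

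$$E'-E=(q-q')\big(XZ(1+y^2)-Y^2-2\beta\big)=\chi(q-q')+O(h). \tag{18}$$

*One step backward.* Suppose instead that $E'$ is small. Then $1/2\le|t'|\le2$, and $\eta^{-2}$, $y^2$ and $1/\gamma$ are all $O(E')$. By (15) and (8),

$$\tfrac16(K\eta^2+\xi^{-2})\le U\le2|W/t|\le4K|\xi\eta|+2+(\eta^2+\xi^{-2})/\gamma.$$

Absorbing the last two terms gives $K\eta^2/12\le4K|\xi\eta|$, that is, $|t|\le48$. Thus $\xi^{-2}=O(E')$, and Lemma 3.2(b) gives $\ell=\ell'+O(E')$. It follows that $E=E'(1+O(\sqrt{E'}))$.

Consequently, for a small absolute constant $E_0$,

$$\min(E,E')\le E_0\quad\Longrightarrow\quad\tfrac12\le E'/E\le2\ \text{ and }\ pp'<0. \tag{19}$$

*A Lyapunov function.* Let $p<0$ and $E\le E_0$. Write $D=2\beta q-\mu$, and let $\Delta$ denote the change over two steps. By (17), up to errors $O(E^{3/2})$,

$$\ell'=\ell+D,\qquad\ell''=\ell+2D,$$

$$q'/q=1-2\ell-D+2\ell^2,\qquad(q''/q)^2=1-8\ell-8D+32\ell^2.$$

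Combining these with (18), we get, up to errors $O(q^2E^{3/2}+h)$,

$$\Delta E=\beta q^2(8\ell+4D-8\ell^2),$$

$$\Delta(q^2)=q^2(-8\ell-8D+32\ell^2),\qquad\Delta(q^2\ell)=q^2(2D-8\ell^2).$$

Define $V_0=E+\beta q^2(1+\frac52\ell)$. Since $q^2\mu\le2h$, for small $E_0$ we have

$$\Delta V_0=\beta q^2(D+4\ell^2)+O(q^2E^{3/2}+h)\ge\tfrac14q^2E-Ch.$$

We add a term to dominate the error $Ch$. By (17), $\ell-\ell''\ge\mu-5q$. Also $1\le\ln(1/\mu)\le\ln\kappa$. Therefore

$$\Delta(\ell\ln\mu)=4\ell^2+O(E^{3/2})+(\ell-\ell'')\ln(1/\mu)\ge\tfrac12E-7q\ln\kappa.$$

For $V=V_0+\sqrt h\,\ell\ln\mu$, completing the square in $q$ yields

$$\Delta V\ge\tfrac12\sqrt h\,E-49h(\ln\kappa)^2/E-Ch. \tag{20}$$

Moreover, $|V-E|\le CE^2+\sqrt h\ln\kappa$.

*Conclusion.* Fix $E_0$ small, put $a=E_0/8$, and then take $\kappa_1$ large. Whenever $p<0$ and $E\le E_0$, we have $|V-E|\le a/2$. If in addition $E\ge a/2$, then $\Delta V>0$ by (20). The initialization gives $E_1\ge2\beta q_1=2$.

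Suppose there is a first index $k$ with $p_k<0$, $E_k\le E_0$ and $V_k<a$. Then $E_k<3a/2$. By (19) we get $k\ge3$, $p_{k-2}<0$ and $E_{k-2}\le6a$. Minimality gives $V_{k-2}\ge a$, so $E_{k-2}\ge a/2$. But then $V_k>V_{k-2}\ge a$, a contradiction.

Hence $E_k\ge a/2$ whenever $p_k<0$. Applying (19) to the preceding index gives $E_k\ge a/4$ whenever $p_k>0$. Take $E_*=a/4$. □

**Theorem 6.3.** *There is an absolute constant $c>0$ with the following property. If $\theta\in(0,1)$, $A$ has two distinct eigenvalues and $\lambda_n\ge\nu$, then every run satisfies*

$$\|g_k\|\le2\exp\Big(-\frac{ck}{\ln(2\kappa)}\Big)\|g_0\|\qquad(k\ge0).$$

**Proof.** If $g_j$ is an eigenvector, then $g_{j+1}=0$. For any other $g_j\neq0$, (4), (7) and $\beta\ge1/2$ give, with $a=\kappa\eta_j^2$,

$$\rho_{j+1}^2\le(1-h)^2\frac{a(a+1/\beta)}{(1+a)^2(1+y_j^2)}\le(1-h)^2\,\frac{1-(1+a)^{-2}}{1+y_j^2}. \tag{21}$$

Thus $\rho_{j+1}\le1-h$, which settles the case $\kappa<\kappa_1$.

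Let $\kappa\ge\kappa_1$, and put $\ell_*=\sqrt{E_*}/2$ and $\delta=\min(E_*/4,\ell_*/36)$. Suppose that

$$\|g_{m+1}\|^2\ge e^{-\delta}\|g_k\|^2>0$$

for some $m>k$. Since the norms decrease, it suffices to prove $m-k\le C\ln\kappa$.

All indices up to $m$ are regular. By (21),

$$\sum_{j=k}^my_j^2\le2\delta\qquad\text{and}\qquad\eta_j^2\ge h\quad(k\le j\le m).$$

In particular $h\le|y_j|\le1$ for these $j$, and $\mu_j\le\delta$ for $k<j\le m$. By (15), the sequence

$$\tilde\ell_j=\ell_j+6\sum_{k<i<j}y_i^2\qquad(k<j\le m)$$

is increasing, and it differs from $\ell_j$ by at most $\ell_*/3$.

Suppose $|\tilde\ell_j|\le2\ell_*/3$. Then $2\cosh\ell_j-2\le E_*/2$, so Lemma 6.2 forces $q_j\ge E_*/8$. Thus $\xi^2\asymp\eta^2\le C$, and Lemma 3.2(a) gives $U\le C(1+\eta^{-2})$. If $j<m$, then (15) gives $\tilde\ell_{j+1}-\tilde\ell_j\ge c$. There are therefore at most $C$ such indices.

The other indices form an initial segment on which $\ell_j\le-\ell_*/3$ and a final segment on which $\ell_j\ge\ell_*/3$. On either segment the sum of $\ell_j=\ln|y_j/y_{j-1}|$ telescopes and has modulus at most $\ln\kappa$. Each segment thus has length at most $3\ln\kappa/\ell_*$. □

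**Remark 1.** Fix $\theta\in(0,1)$ and $\lambda_n\ge\nu$, and let $\kappa$ be large. Consider all matrices with extreme eigenvalues $\lambda_n$ and $\kappa\lambda_n$. By Theorems 5.3 and 6.3, the least value of $N(\varepsilon)$ in this class is $\Theta(\ln\kappa\,\ln(1/\varepsilon))$ for $\varepsilon\le1/2$, with constants depending only on $s$. For $\theta=1$, as for CG, the corresponding value is at most $2$.

## 7. Conclusions

We have bounded how much any assumption on the spectrum can improve the convergence theorem of [1] when $\theta<1$. Unless $A$ is a multiple of the identity, no bound valid for all starting points can be better than $(ck^{-3/4})^k$. This is the true worst case for two distinct eigenvalues with $\kappa\le3$. For $\kappa$ large in terms of $\nu/\lambda_n$, superlinear convergence from all starting points is impossible whatever the interior spectrum. If also $\lambda_n\ge\nu$, the best spectra need $\Theta(\ln\kappa)$ iterations per digit in the worst case.

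The lower bounds use specially chosen starting points and say nothing about random ones. We have not made $\kappa_0$ explicit. For two eigenvalues, it remains open where between $3$ and $\kappa_0$ the worst case changes from factorial to linear.
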